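# Minimum Dispersion Learning Needs Only Infinitely Divisible Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum dispersion criterion (MDC) of Misra and Kuruoglu learns a linear Bayesian network by differencing pairs of samples and minimizing the product of the $l_p$ norms of the residuals. Its derivation assumes that all nodes have stable noise with a common exponent. We show that, for every $0<p<2$, the criterion identifies the network under arbitrary *infinitely divisible* noise with finite $p$th moments, provided at most one noise variable is Gaussian. The noise may be skewed, discrete or multimodal, and its law may change from node to node. The main step is a sharp inequality: $\|Y+Y'\|_p^2\ge\|Y\|_p^2+\|Y'\|_p^2$ for independent, non-constant, symmetric infinitely divisible variables, with equality only for Gaussians. For $1\le p<2$ we prove that the usual $\log N$ penalty selects the exact graph, and that polynomially many convex regressions find it when the weights are generic. The same argument locates the global optima of the Laplace, Cauchy and Infomax objectives for source separation. Finally, exact examples show that the criterion can reverse an edge if the noise assumption, the differencing step or the restriction $p<2$ is dropped.

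## 1 Introduction

Linear Bayesian networks with non-Gaussian noise are determined by their joint distribution (Shimizu et al., 2006). To exploit this, one would like a simple score that does not require the noise densities. Misra and Kuruoglu (2014) obtained such a score for $\alpha$-stable graphical ($\alpha$-SG) models. Their algorithm, `StabLe`, symmetrizes the data by differencing and scores each family by least $l_p$ norm regression. The justification is that all candidate residuals are then rescalings of a single law, so that the dispersion asymptotically determines the likelihood.

Their motivation for stable noise is that a gene expression measurement aggregates many cells. Aggregation gives stable limits when the law of a single cell is held fixed. If that law may depend on the number of cells, as with rare bursts of activity, the possible limits are all the infinitely divisible laws (Sato, 1999). These include the Poisson, negative binomial, gamma, log-normal, Pareto and Student laws (Steutel and van Harn, 2004). For such noise the residuals change shape from one candidate network to the next, and the link between dispersion and likelihood is lost. Does the criterion still find the network?

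In this paper we show that it does. For stable variables, the $\alpha$th power of the $l_p$ norm is additive over independent summands. For symmetric infinitely divisible variables we prove that its square is superadditive, and this is enough. Symmetrization, which was introduced to remove an intractable entropy term, turns out to be essential: without it the criterion fails for Poisson noise.

The closest result that we know is due to Chaudhuri et al. (2025). They characterize the optima of the Laplace score ($p=1$) when the noise is a Gaussian scale mixture, hence symmetric and unimodal. They also prove Bayesian selection consistency, allowing several Gaussian nodes, under finite variances and bounded densities. Related moment comparisons are known for Gaussian mixtures (Eskenazis et al., 2018) and for laws whose characteristic function $\phi$ makes $\phi(\sqrt{q})$ log-convex (Malliaris, 2025). Work on source separation uses convexity conditions on the density (Benveniste et al., 1980; Palmer et al., 2010), or fits a density to each component (Samworth and Yuan, 2012). Symmetrized Poisson noise has no density and a periodic characteristic function, so it meets none of these shape conditions. Our class contains every infinitely divisible law and every Gaussian scale mixture.

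Section 2.1 fixes notation and Section 2.2 introduces the noise class. Section 2.3 proves the main inequality, and Section 2.4 applies it to structure learning. Section 2.5 gives the algorithm, and Section 2.6 treats other losses. Section 3 tests the hypotheses on examples that can be solved exactly.

## 2 Methods

### 2.1 Background

We consider a random vector $X=(X_1,\dots,X_d)$ that satisfies
$$X=W^*X+Z,$$
where $Z_1,\dots,Z_d$ are independent and non-constant. The entry $w^*_{jk}$ is nonzero exactly when $k\to j$ is an edge of a directed acyclic graph (DAG) $G^*$. Let $\mathcal W$ be the set of matrices supported on some DAG. It is a finite union of subspaces, and $\det(I-W)=1$ for all $W\in\mathcal W$.

The *symmetrization* of a random variable or vector $Y$ is $\widehat Y=Y-Y'$, where $Y'$ is an independent copy. Differencing $2N$ observations in pairs gives $N$ independent samples of
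$$\widehat X=W^*\widehat X+\widehat Z. \tag{1}$$

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $\|Y\|_{p,N}$ when the expectation is replaced by the average over the $N$ samples.

**Definition 1.** The *total log-dispersion* of $W\in\mathcal W$ is
$$D(W)=\sum_{j=1}^d\log\Big\|\widehat X_j-\sum_k w_{jk}\widehat X_k\Big\|_p ,$$
and $D_N(W)$ is its empirical version. For a DAG $G$ with $|G|$ edges and $W$ supported on $G$, the *MDC score* is
$$S_N(G,W)=-N D_N(W)-\frac{|G|}{2}\log N .$$

Up to a term common to all networks, this is the score computed by `StabLe`. We regard $p$ as fixed. We will use three classical facts.

**Property 1** (Brunn–Minkowski). Nonempty compact sets $A,B\subset\mathbb R$ satisfy $|A+B|\ge|A|+|B|$, where $|\cdot|$ is Lebesgue measure.

**Property 2** (Hadamard). The product of the Euclidean lengths of the rows of an invertible matrix $M$ is at least $|\det M|$. Equality holds exactly when the rows are orthogonal.

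**Property 3** (Cramér). If a sum of independent non-constant variables is Gaussian, then each of them is Gaussian. In particular, $\widehat Z_j$ is Gaussian if and only if $Z_j$ is.

### 2.2 Networks with Metric Noise

The square root of a symmetric Lévy exponent satisfies the triangle inequality (see Jacob et al., 2012, for the resulting geometry). This is the only consequence of infinite divisibility that we need, so we take it as a definition.

**Definition 2.** A symmetric random variable $Y$ is *metric* if $\mathbb E e^{iqY}=e^{-\rho(q)^2}$, where $\rho:\mathbb R\to[0,\infty)$ satisfies $\rho(q+q')\le\rho(q)+\rho(q')$. A network has *metric noise* if every $\widehat Z_j$ is metric.

The function $\rho$ is automatically even and continuous, with $\rho(0)=0$.

**Lemma 1.** *The following variables are metric: (a) symmetric infinitely divisible variables; (b) scale mixtures of centered Gaussians; (c) linear combinations of independent metric variables. In particular, a network with infinitely divisible $Z_j$ has metric noise.*

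**Proof.** (a) By the Lévy–Khinchin formula,
$$\rho(q)^2=\tfrac12\sigma^2q^2+2\int\sin^2(qx/2)\,\nu(dx).$$
Both $|q|$ and $|\sin(qx/2)|$ are subadditive in $q$, so $\rho$ is subadditive by Minkowski's inequality.

(b) Let $S$ be the random variance. The function $t\mapsto-\log\mathbb E e^{-St/2}$ is concave, nondecreasing and zero at $t=0$. Hence $\rho(q)$ is nondecreasing and $\rho(q)/q$ is nonincreasing on $(0,\infty)$. This gives $\rho(q+q')\le\rho(|q|+|q'|)\le\rho(q)+\rho(q')$.

(c) The sum $\sum_k a_kY_k$ has $\rho(q)^2=\sum_k\rho_k(a_kq)^2$, and Minkowski's inequality applies again.

The last claim holds because symmetrization preserves infinite divisibility. ∎

### 2.3 A Dispersion Inequality

For Gaussian mixtures, moment comparisons follow from the pointwise bound $\rho(aq)\ge a\rho(q)$ for $0<a<1$. This bound is false for lattice laws, since $\rho$ returns to zero. We will replace it by an integrated bound, which rests on the following identity.

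**Lemma 2.** *Let $K(a,b)=ab(a+b)\exp\{-\tfrac43(a^2+ab+b^2)\}$. If $V$ is measurable and $0\le V(u)\le Cu$ on $(0,\infty)$, then*
$$\int_0^\infty\!\!\int_0^\infty\big[V(a+b)-V(a)-V(b)\big]K(a,b)\,da\,db=\frac{\sqrt{3\pi}}{8}\int_0^\infty V(u)\,u\Big(u^2-\frac32\Big)e^{-u^2}du .$$

**Proof.** All the integrals converge absolutely. Since $K$ is symmetric, the left side equals $\int_0^\infty V(u)\,\omega(u)\,du$, where
$$\omega(u)=\int_0^uK(a,u-a)\,da-2\int_0^\infty K(u,b)\,db .$$
Substitute $a=u/2+y$ in the first integral and $b=y-u/2$ in the second. In both cases the quadratic form in the exponent becomes $\frac34u^2+y^2$, and we get
$$\int_0^uK(a,u-a)\,da=ue^{-u^2}\int_{|y|<u/2}\Big(\frac{u^2}{4}-y^2\Big)e^{-4y^2/3}dy,$$
$$-2\int_0^\infty K(u,b)\,db=ue^{-u^2}\int_{|y|>u/2}\Big(\frac{u^2}{4}-y^2\Big)e^{-4y^2/3}dy .$$
The sum is a complete Gaussian integral, so $\omega(u)=ue^{-u^2}\,\frac{\sqrt{3\pi}}{2}\big(\frac{u^2}{4}-\frac38\big)$. ∎

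Up to scaling, $K$ is the well-known joint density of the two gaps between three non-colliding Brownian motions started together. Its use here was suggested by the way intervals merge in the coalescing flow of Arratia (1979).

Next we apply the identity to the volumes of metric balls. The idea of using sumset inequalities on the level sets of a characteristic function goes back to Halász (1977).

**Lemma 3.** *Let $r:\mathbb R\to[0,\infty)$ be even, continuous and subadditive, with $r(0)=0$ and $r(q)\ge c|q|$ for some $c>0$. Put*
$$J(t)=\sqrt t\int_{\mathbb R}e^{-t\,r(q)^2}dq .$$
*If $r$ is a multiple of $|q|$, then $J$ is constant. Otherwise $J'(t)<0$ for all $t>0$.*

**Proof.** The first claim is a change of variable. For $u>0$, let $A_u=\{q:r(q)\le u\}$ and $V(u)=|A_u|$. The set $A_u$ is a compact symmetric neighborhood of $0$ inside $[-u/c,u/c]$. Thus $V$ is nondecreasing and right-continuous, with $0<V(u)\le 2u/c$. Subadditivity gives $A_a+A_b\subseteq A_{a+b}$, so by Property 1,
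$$V(a+b)\ge V(a)+V(b). \tag{2}$$
By Fubini's theorem, $J(t)=2t^{3/2}\int_0^\infty V(u)\,ue^{-tu^2}du$. Differentiating and then rescaling $u$ gives
$$J'(t)=-\frac{2}{\sqrt t}\int_0^\infty V(u/\sqrt t)\,u\Big(u^2-\frac32\Big)e^{-u^2}du .$$
Lemma 2 and (2) show that $J'(t)\le0$.

Suppose that $J'(t)=0$ for some $t$. Since $K>0$, equality holds in (2) almost everywhere. By right-continuity it holds everywhere, and so $V(u)=2\kappa u$ for some $\kappa>0$.

If some $A_u$ were not an interval, a gap would split it into nonempty compact sets $A'$ and $A''$ at positive distance. For small $\varepsilon$, the sets $A'+A_\varepsilon$ and $A''+A_\varepsilon$ would be disjoint subsets of $A_{u+\varepsilon}$. Property 1 would then give $V(u+\varepsilon)\ge V(u)+2V(\varepsilon)$, which contradicts linearity. Hence $A_u=[-\kappa u,\kappa u]$ for every $u$, and $r(q)=|q|/\kappa$. ∎

**Definition 3.** A finite function $L$ is an *admissible loss* if $L(x)=\int(1-e^{-sx^2})\,\tau(ds)$ for a nonzero positive measure $\tau$ on $(0,\infty)$.

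For $0<p<2$ the loss $|x|^p$ is admissible, with $\tau(ds)\propto s^{-1-p/2}ds$. We can now state the main inequality. The use of Hölder's inequality in its proof follows Haagerup (1981) and Ball (1986).

**Theorem 1.** *Let $n\ge2$ and let $Y_1,\dots,Y_n$ be independent, non-constant metric variables. Let $a_1,\dots,a_n$ be nonzero, with $\sum_k a_k^2=1$.*

*(a) For every $s>0$,*
$$\mathbb E\,e^{-s(\sum_k a_kY_k)^2}\le\prod_k\big(\mathbb E\,e^{-sY_k^2}\big)^{a_k^2}.$$

*(b) If $L$ is admissible and all $\mathbb E L(Y_k)$ are finite, then*
$$\mathbb E\,L\Big(\sum_k a_kY_k\Big)\ge\sum_k a_k^2\,\mathbb E\,L(Y_k).$$

*(c) If $0<p<2$ and all $\|Y_k\|_p$ are finite, then*
$$\|Y_1+\dots+Y_n\|_p^2\ge\|Y_1\|_p^2+\dots+\|Y_n\|_p^2 .$$

*All three inequalities are strict if some $Y_k$ is not Gaussian. If all $Y_k$ are Gaussian, (c) is an equality.*

**Proof.** (a) Any variable $Y$ with characteristic function $\phi$ satisfies
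$$\sqrt{4\pi s}\;\mathbb E e^{-sY^2}=\int_{\mathbb R}\phi(q)\,e^{-q^2/4s}dq .$$
Put $r_k(q)=(\rho_k(q)^2+q^2/4s)^{1/2}$. By Minkowski's inequality, $r_k$ satisfies the hypotheses of Lemma 3. Let $J_k$ be the corresponding function, so that $J_k(1)=\sqrt{4\pi s}\,\mathbb E e^{-sY_k^2}$. Using $\sum_ka_k^2=1$, and then Hölder's inequality with exponents $a_k^{-2}$,
$$
\begin{aligned}
\sqrt{4\pi s}\;\mathbb E\,e^{-s(\sum_k a_kY_k)^2}&=\int\prod_k e^{-r_k(a_kq)^2}dq\\
&\le\prod_k\Big(\int e^{-r_k(a_kq)^2/a_k^2}\,dq\Big)^{a_k^2}=\prod_kJ_k(a_k^{-2})^{a_k^2}.
\end{aligned}
$$
Since $a_k^{-2}>1$, Lemma 3 gives $J_k(a_k^{-2})\le J_k(1)$. This is strict unless $r_k$ is a multiple of $|q|$, that is, unless $Y_k$ is Gaussian.

(b) Bound the geometric mean in (a) by the arithmetic mean $\sum_ka_k^2\,\mathbb E e^{-sY_k^2}$. Subtract both sides from $1$ and integrate against $\tau$. Strictness is preserved, since it holds for every $s$ and the right side of (b) is finite.

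(c) Apply (b) with $L(x)=|x|^p$ to the variables $Y_k/\|Y_k\|_p$, taking $a_k$ proportional to $\|Y_k\|_p$. For centered Gaussians, $\|\cdot\|_p$ is a fixed multiple of the standard deviation, which gives equality. ∎

Lemma 3 also has a consequence for any symmetric Lévy process $(Y_t)$. If $r$ is built from $Y_1$ as above, then $\sqrt{4\pi s}\,\mathbb E e^{-sY_t^2/t}=J(t)$. Hence $\|Y_t\|_p/\sqrt t$ is nondecreasing in $t$ for every $0<p<2$.

### 2.4 Learning Networks with Metric Noise

We begin with the population score. Combining a superadditive measure of scale with Hadamard's inequality is a standard device in source separation (Pham, 2000), and Theorem 1 makes it available here.

**Theorem 2.** *Let $0<p<2$, and consider a network with metric noise and $\mathbb E|Z_j|^p<\infty$ for all $j$. Then*
$$D(W)\ge D(W^*)\qquad\text{for all }W\in\mathcal W .$$
*Equality holds if and only if the coordinates of $(I-W)\widehat X$ are independent. If at most one $Z_j$ is Gaussian, then $W^*$ is the only minimizer.*

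**Proof.** By (1), the residual vector is $R=M\widehat Z$, where $M=(I-W)(I-W^*)^{-1}$ has determinant $1$. Let $\sigma_k=\|\widehat Z_k\|_p$ and $\Sigma=\mathrm{diag}(\sigma_k)$. Theorem 1(c) and Property 2 give
$$\prod_j\|R_j\|_p\ \ge\ \prod_j\Big(\sum_kM_{jk}^2\sigma_k^2\Big)^{1/2}\ \ge\ |\det(M\Sigma)|=\prod_k\sigma_k . \tag{3}$$
This is the required inequality.

Suppose that equality holds. Then the rows of $M\Sigma$ are orthogonal, and any row with two or more nonzero entries involves only Gaussian variables. So a residual that involves a non-Gaussian $\widehat Z_k$ is a multiple of it, and by orthogonality no other residual involves $\widehat Z_k$. The remaining residuals are uncorrelated linear forms in the Gaussian noise variables. Hence the $R_j$ are independent.

Conversely, suppose that the $R_j$ are independent. They are non-constant, and metric by Lemma 1. We may therefore apply (3) to $\widehat Z=M^{-1}R$, which gives the reverse inequality.

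Finally, suppose that equality holds and at most one noise variable is Gaussian. Each row $j$ of $M$ then has a single nonzero entry, in a column $\eta(j)$, and $\eta$ is a permutation. The diagonal of $I-W=M(I-W^*)$ reads
$$1=M_{j,\eta(j)}\,(I-W^*)_{\eta(j),j}.$$
So either $\eta(j)=j$, or $j\to\eta(j)$ is an edge of $G^*$. A nontrivial cycle of $\eta$ would be a directed cycle in $G^*$. Thus $\eta$ is the identity, $M=I$ and $W=W^*$. ∎

Two further lemmas carry this over to samples.

**Lemma 4.** *If all $\mathbb E|Z_j|^p$ are finite, then almost surely*
$$\sup_{v\ne0}\big|\log\|v^T\widehat X\|_{p,N}-\log\|v^T\widehat X\|_p\big|\to0 .$$

**Proof.** By homogeneity we may restrict $v$ to the unit sphere. The functions $|v^Tx|^p$ are continuous in $v$ and have an integrable envelope, so the strong law of large numbers holds uniformly on the sphere. The limit $\mathbb E|v^T\widehat X|^p$ is continuous in $v$. It is positive because $v^T\widehat X$ is a nontrivial combination of independent non-constant variables. It is therefore bounded away from zero, and we may take logarithms. ∎

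The next lemma bounds the gain from irrelevant parents, without any moment condition on them. Its proof is in Appendix A.

**Lemma 5.** *Let $1\le p<2$, and let $\xi_1,\dots,\xi_N$ be independent copies of a metric variable with finite $p$th moment. Let $H_N$ be a random subspace of $\mathbb R^N$, independent of these variables and of dimension at most a fixed $k$. Then*
$$\Delta_N=\sup_{v\in H_N}\sum_{\lambda=1}^N\big(|\xi_\lambda|^p-|\xi_\lambda-v_\lambda|^p\big)=o_P(\log N).$$

**Theorem 3.** *Assume the hypotheses of Theorem 2, with at most one Gaussian $Z_j$. Let $(G_N,W_N)$ maximize the MDC score.*

*(a) Almost surely $W_N\to W^*$, and $G_N\supseteq G^*$ for all large $N$.*

*(b) If $1\le p<2$, then $\Pr(G_N=G^*)\to1$.*

**Proof.** (a) The norm $\|v^T\widehat X\|_p$ is at least a positive multiple of the length of $v$, and every row of $I-W$ has length at least $1$. So $D$ is continuous on the closed set $\mathcal W$ and tends to infinity with $W$. By Lemma 4, $D_N-D\to0$ uniformly on $\mathcal W$, almost surely. In particular a maximizer exists for large $N$. The penalty is $o(N)$, so $D(W_N)\le D(W^*)+o(1)$. Uniqueness in Theorem 2 now gives $W_N\to W^*$, and every edge of $G^*$ eventually has a nonzero weight.

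(b) Fix a DAG $G\supsetneq G^*$. Since $G$ is acyclic, the parents of $j$ in $G$ are not descendants of $j$ in $G^*$. They are therefore jointly independent of $\widehat Z_j$. Let $H_N$ be the span of their data columns, and let $\xi$ be the column of values of $\widehat Z_j$. The residual vectors available at node $j$ are exactly $\xi-v$ with $v\in H_N$. By Lemma 5, fitting this family improves its unpenalized score, relative to the true weights, by
$$-\frac Np\log\Big(1-\frac{\Delta_N}{\sum_\lambda|\xi_\lambda|^p}\Big)=o_P(\log N).$$
The extra penalty paid by $G$ is at least $\frac12\log N$. So $G$ loses to $G^*$ with probability tending to one. There are finitely many such $G$, and part (a) excludes all other competitors. ∎

### 2.5 A Polynomial Search Algorithm

Theorem 3 concerns the global optimum, whereas `StabLe` searches locally. Because metric variables are closed under sums, pairwise comparisons can replace this search. Algorithm 1 follows the scheme of Shimizu et al. (2011) and Hyvärinen and Smith (2013). What we add is the guarantee for the $l_p$ score.

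For two linear forms $Y,Y'$ in $\widehat X$, put
$$T(Y,Y')=\log\|Y\|_p+\min_c\log\|Y'-cY\|_p,\qquad \Gamma(Y,Y')=T(Y',Y)-T(Y,Y').$$
Let $\Gamma_N$ be the empirical version of $\Gamma$. Let $FS(j,P)$ be the contribution of node $j$ with parent set $P$ to $S_N$, including its penalty and maximized over the weights.

> **Algorithm 1.**
> **Input:** symmetrized data and $p\in[1,2)$. **Output:** a DAG.
>
> 1. Set $U=\{1,\dots,d\}$ and $Y_k=\widehat X_k$ for all $k$.
> 2. While $|U|\ge2$:
>    - Choose $j\in U$ to maximize $\min_{k\in U\setminus\{j\}}\Gamma_N(Y_j,Y_k)$.
>    - Append $j$ to the ordering and remove it from $U$.
>    - For each $k\in U$, replace $Y_k$ by its least $l_p$ norm residual on $Y_j$.
> 3. Append the last node. Let $P_j$ be the set of predecessors of $j$ in the ordering.
> 4. For each $k\in P_j$, output the edge $k\to j$ if $FS(j,P_j)>FS(j,P_j\setminus\{k\})$.

The algorithm solves $O(d^3)$ convex regression problems. Write $A=(I-W^*)^{-1}$. We say that the network has *no cancellation* if $A_{kj}\neq0$ whenever $j$ is an ancestor of $k$. For a given DAG this holds for Lebesgue-almost all weights.

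**Theorem 4.** *Under the hypotheses of Theorem 3(b), and with no cancellation, Algorithm 1 returns $G^*$ with probability tending to one.*

**Proof.** We show by induction over the stages that, almost surely, two things hold. First, for large $N$ each selected node has no ancestor left in $U$. Second, the coefficients of each $Y_k$ differ by $o(1)$ from those of
$$Y_k^\circ=\sum_{i\in U}A_{ki}\widehat Z_i .$$
There are finitely many possible sequences of selections, so they can be treated one at a time.

Suppose that $j\in U$ has no ancestor in $U$, and let $k\in U\setminus\{j\}$. Then $Y_j^\circ=\widehat Z_j$ and $Y_k^\circ=A_{kj}\widehat Z_j+R$. Here $R$ is metric, is independent of $\widehat Z_j$, and has $\widehat Z_k$ as a summand. By Property 3, $\widehat Z_j$ and $R$ are not both Gaussian. The pair is thus a two-node system of the form (1), and the proof of Theorem 2 applies to it. Hence $\Gamma(Y_j^\circ,Y_k^\circ)\ge0$, with strict inequality if $A_{kj}\ne0$. Moreover, $A_{kj}$ is the unique optimal coefficient for regressing $Y_k^\circ$ on $Y_j^\circ$.

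If $k$ does have an ancestor in $U$, it has one, say $j$, with no ancestor in $U$. Then $A_{kj}\neq0$, so $\Gamma(Y_k^\circ,Y_j^\circ)<0$. The population value of the selection criterion is therefore nonnegative at valid nodes and negative at all others. Lemma 4, together with the continuity of $T$ on linearly independent pairs, shows that a valid node is selected for large $N$. The fitted coefficients converge to $A_{kj}$, which completes the induction.

Now fix a valid ordering. If $k\in P_j$ is not a parent of $j$, the two fits in step 4 differ by $o_P(\log N)$, as in Theorem 3(b). The penalty then removes the edge.

If $k$ is a parent, every residual that omits it has the form $\widehat Z_j+R$. Here $R$ is a linear form in the predecessors, independent of $\widehat Z_j$, in which $\widehat X_k$ has coefficient $w^*_{jk}\ne0$. So $\|R\|_p$ is bounded away from zero. By Theorem 1(c) and Lemma 4, omitting $k$ costs at least a positive multiple of $N$, and the edge is kept. ∎

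### 2.6 Other Losses

Several common working likelihoods have admissible losses, since for $\nu>0$
$$\log\Big(1+\frac{x^2}{\nu}\Big)=\int_0^\infty(1-e^{-sx^2})\frac{e^{-\nu s}}{s}\,ds,\qquad \log\cosh x=\sum_{m\ge0}\log\Big(1+\frac{4x^2}{(2m+1)^2\pi^2}\Big).$$
These give the Cauchy and Student likelihoods, and the logistic likelihood behind Infomax (Bell and Sejnowski, 1995). The next result shows that every global optimum of such an objective separates metric sources. It does not require acyclicity.

**Corollary 1.** *Let $Y_1,\dots,Y_d$ be independent, non-constant metric variables, at most one of them Gaussian. Let $L$ be admissible, with all $\mathbb EL(Y_k)$ finite. For invertible $M$, put*
$$Q(M)=\sum_j\mathbb E\,L\big((MY)_j\big)-\log|\det M| .$$
*If $M$ is not a scaled permutation matrix, then $Q(M)$ is strictly larger than the infimum of $Q$ over diagonal matrices.*

**Proof.** Since $L(bx)\le\max(1,b^2)L(x)$, every $\mathbb EL(bY_k)$ is finite. Let
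$$h_k=\inf_{b>0}\{\mathbb EL(bY_k)-\log b\}.$$
The infimum over diagonal matrices is $\sum_kh_k$. If it is $-\infty$ there is nothing to prove. Otherwise put $n_j^2=\sum_kM_{jk}^2e^{2h_k}$ and $a_{jk}=M_{jk}e^{h_k}/n_j$. By Theorem 1(b),
$$\mathbb E\,L\big((MY)_j\big)\ \ge\ \sum_ka_{jk}^2\,\mathbb E\,L\big(n_je^{-h_k}Y_k\big)\ \ge\ \log n_j .$$
Some row has at least two nonzero entries, and for that row the first inequality is strict. Property 2 gives $\sum_j\log n_j\ge\log|\det M|+\sum_kh_k$, which completes the proof. ∎

## 3 Validation on Exact Examples

In this section we test the hypotheses on the network
$$X_1=Z_1,\qquad X_2=X_1+Z_2,$$
with $Z_1$ and $Z_2$ identically distributed.

On symmetrized data, the smallest product of residual norms for the true graph is $\|\widehat Z_1\|_p^2$. Indeed, $\|\widehat Z_2+c\widehat Z_1\|_p\ge\|\widehat Z_2\|_p$ for every $c$. For $p\ge1$ this is Jensen's inequality. For $p<2$ it follows from equation (5) in Appendix A, which needs only a nonnegative characteristic function.

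The reversed edge with weight $1/2$ has residuals $\widehat Z_1+\widehat Z_2$ and $(\widehat Z_1-\widehat Z_2)/2$. By symmetry and Lemma 4, MDC almost surely selects the reversed edge for all large $N$ whenever
$$\|\widehat Z_1+\widehat Z_2\|_p^2<2\|\widehat Z_1\|_p^2 . \tag{4}$$

### 3.1 Noise That Is Not Infinitely Divisible

Let the $Z_j$ be uniform on $[0,1]$. Integrating $|x|^p$ two and four times gives
$$\mathbb E|\widehat Z_1|^p=\frac{2}{(p+1)(p+2)},\qquad \mathbb E|\widehat Z_1+\widehat Z_2|^p=\frac{2^{p+5}-8}{(p+1)(p+2)(p+3)(p+4)} .$$
So (4) is equivalent to $h(p)<0$, where
$$h(p)=16\cdot2^{p/2}-4\cdot2^{-p/2}-(p+3)(p+4).$$
We have $h'''>0$ and $h'(0)=10\log2-7<0$, so on $(0,\infty)$ the function $h$ first decreases and then increases. Since $h(0)=h(2)=0$, it is negative on $(0,2)$. The network is identifiable, yet MDC reverses its edge for *every* $p\in(0,2)$.

### 3.2 Omitting the Symmetrization

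Let the $Z_j$ be Poisson with mean $\theta=\log2$. Apply the $l_1$ score to the raw data, with fitted intercepts. Zero is a median of $Z_j$, so $\min_m\mathbb E|Z_j-m|=\theta$. Conditioning on $Z_1$ shows that no regression weight does better at node 2. The best product for the true graph is thus $\theta^2>0.48$.

For the reversed graph,
$$\mathbb E|Z_1+Z_2-1|=2\theta-\tfrac12,\qquad \mathbb E|Z_1-Z_2|=2\theta-2\,\mathbb E\min(Z_1,Z_2)\le2\theta-\tfrac12 .$$
Its product is at most $\frac12(2\theta-\frac12)^2<0.40$. The population score on raw data therefore prefers the wrong edge. After differencing, Theorem 3 recovers the correct one.

### 3.3 Exponents $p\ge2$

For $p=2$ and finite variance, the two sides of (4) are equal and the two orientations tie. For $p>2$, take Poisson noise with mean $\theta\to0$. Then $\mathbb E|\widehat Z_1|^p\sim2\theta$ and $\mathbb E|\widehat Z_1+\widehat Z_2|^p\sim4\theta$. The ratio of the squared norms tends to $2^{2/p}<2$, so (4) holds for small $\theta$.

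## 4 Discussion

We have shown that the minimum dispersion criterion does not depend on stability, on a common exponent or on the existence of a density. For any $p\in(0,2)$, it identifies a linear network whose noise is infinitely divisible with finite $p$th moments and has at most one Gaussian component. In practice, therefore, $p$ need not be tied to an estimate of $\alpha$. When the noise has finite means, differencing followed by least absolute deviations is consistent.

Our results have some limits. The sample statements are asymptotic, with $d$ and $p$ fixed. For $p<1$ we prove that the weights converge, but not that the $\log N$ penalty removes every spurious edge. Networks with several Gaussian nodes are treated only at the population level. We make no claim about the local optima reached by ordering-based search.

The proof of Lemma 3 expresses $-J'$ exactly as a weighted integral of the deficits $V(a+b)-V(a)-V(b)$. Lower bounds on these deficits would quantify the margin by which the true network wins, and could lead to finite-sample guarantees.

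## Appendix A

Here we prove Lemma 5. We use two standard results.

- *John's theorem.* Every symmetric convex body in $\mathbb R^k$ has a linear image that contains the unit ball and lies in the ball of radius $\sqrt k$.
- *The convexity lemma* (Pollard, 1991). If random convex functions on $\mathbb R^k$ converge pointwise in probability to a finite deterministic function, then they converge uniformly in probability on compact sets.

**Proof of Lemma 5.** Let $\xi$ have the common law of the $\xi_\lambda$, with characteristic function $\phi>0$. Put $g(x,v)=|x-v|^p-|x|^p$ and $m(v)=\mathbb E\,g(\xi,v)$. For $0<p<2$ we have $|x|^p=c_p\int_0^\infty(1-\cos qx)\,q^{-1-p}dq$ with $c_p>0$. By the symmetry of $\xi$,
$$m(v)=c_p\int_0^\infty\phi(q)\,(1-\cos qv)\,q^{-1-p}\,dq\ \ge\ 0 . \tag{5}$$
Thus $m$ is even, and $m(nv)\le n^2m(v)$ for integers $n$. Restricting the integral to $q\le1/T$ shows that $m(v)\ge c_Tv^2$ for $|v|\le T$, with $c_T>0$. Since $p\ge1$, both $g(x,\cdot)$ and $m$ are convex.

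Next, $|g(x,v)|\le2|v|(|x|^{p-1}+|v|^{p-1})$, with the convention $0^0=1$. Also $\mathbb E|\xi|^{2p-2}<\infty$, because $2p-2<p$. It follows that $\operatorname{Var}g(\xi,v)\le C_Tv^2$ for $|v|\le T$. By dominated convergence, $g(\xi,v)/|v|^p\to1$ in $L^2$ as $|v|\to\infty$. Combining the two ranges, for each $\varepsilon>0$ there is a $C_\varepsilon$ such that
$$\operatorname{Var}g(\xi,v)\le\varepsilon\, m(v)^2+C_\varepsilon\, m(v)\qquad\text{for all }v\in\mathbb R .$$
For $v\in\mathbb R^N$, let $F(v)=\sum_\lambda g(\xi_\lambda,v_\lambda)$ and $\Phi(v)=\mathbb EF(v)=\sum_\lambda m(v_\lambda)$. By independence and $m\ge0$,
$$\operatorname{Var}F(v)\le\varepsilon\,\Phi(v)^2+C_\varepsilon\,\Phi(v). \tag{6}$$

Suppose first that the $H_N$ are deterministic. It suffices to show that every subsequence has a further subsequence along which $\Delta_N/\log N\to0$ in probability. We may therefore assume that all $H_N$ have the same dimension $k\ge1$.

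The set $\{v\in H_N:\Phi(v)\le\log N\}$ is a symmetric convex body in $H_N$. By John's theorem, there is a linear isomorphism $B_N:\mathbb R^k\to H_N$ such that
$$\Phi_N(x)=\Phi(B_Nx)/\log N$$
is at most $1$ for $|x|\le1$ and exceeds $1$ for $|x|>\sqrt k$. Then $0\le\Phi_N\le n^2$ on the ball of radius $n$. These convex functions are locally uniformly bounded, so along a subsequence they converge to a finite convex function $\Phi_\infty\ge0$. On the sphere $|x|=k+1$ we have $\Phi_\infty\ge1$.

Let $F_N(x)=F(B_Nx)/\log N$. Since $\varepsilon$ is arbitrary in (6), $F_N(x)\to\Phi_\infty(x)$ in probability for each $x$. By the convexity lemma, the convergence is uniform on the ball $|x|\le k+1$. With probability tending to one, $F_N$ is positive on the boundary of this ball. It is then positive outside the ball, because it is convex and $F_N(0)=0$. On this event,
$$0\le\frac{\Delta_N}{\log N}=-\inf_xF_N(x)\le\sup_{|x|\le k+1}|F_N(x)-\Phi_\infty(x)| ,$$
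and the right side tends to zero in probability.

This holds for every deterministic sequence of subspaces. Hence, for each $\delta>0$, the probability $\Pr(\Delta_N>\delta\log N)$ tends to zero uniformly over subspaces of dimension at most $k$. Conditioning on the random $H_N$ completes the proof. ∎
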